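\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Regret Bounds for Bayesian Optimization with Random Exploration:\\ A Short Proof via Vertex Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary, self-contained proof of the regret bounds of Kim and Sanz-Alonso for the noise-free Bayesian optimization algorithms GP-UCB+ and EXPLOIT+. The existing proof estimates the fill-distance of the query points and then quotes, for each kernel, an error bound from scattered data approximation. We replace these results by a counting argument. The polynomials bounded by one at the random query points form a polyhedron, and a union bound over vertices shows that they cannot be large elsewhere. Taylor's formula then controls the posterior variance, for Mat\'ern and squared exponential kernels alike. For squared exponential kernels, the proof also removes the loss in the exponent and allows any exploration distribution that has a density.
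\end{abstract}

\section{Introduction}

Bayesian optimization searches for the maximum of an expensive function by querying it where a Gaussian process surrogate suggests that it may be large. When the observations are exact, the quality of the next query is governed by the uniform error of the surrogate. Kim and Sanz-Alonso \cite{KS} proposed to reduce this error by pairing every optimization step with one random query. Their main result \cite[Theorem 4.4]{KS} concerns an objective on a $d$-dimensional cube that lies in the reproducing kernel Hilbert space (RKHS) of the surrogate's kernel. It states that, for every small $\varepsilon>0$, the regret $r_t$ of the $t$-th iterate of their algorithms GP-UCB+ and EXPLOIT+ satisfies
\begin{equation}\label{eq:KS}
\E[r_t]=
\begin{cases}
\mathcal{O}\bigl(t^{-\nu/d+\varepsilon}\bigr), & \text{for Mat\'ern kernels of smoothness } \nu>0,\\[2pt]
\mathcal{O}\bigl(\exp(-Ct^{1/d-\varepsilon})\bigr), & \text{for squared exponential kernels.}
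\end{cases}
\end{equation}

The work behind \eqref{eq:KS} lies in bounding the posterior variance. In \cite{KS} this is done by quoting interpolation error estimates that hold for \emph{every} sufficiently dense set of points. This paper shows that independent random points admit a much easier direct argument. Beyond undergraduate analysis, probability and linear programming, its only outside input is the Fourier transform of the two kernels.

\subsection{Main Contributions}
\begin{itemize}
\item We prove \eqref{eq:KS} for both algorithms, both kernels, and all $d$ and $\nu$, in Theorem \ref{thm:main}. The complete proof takes about two pages. It needs no fill-distance error estimates, local polynomial reproduction, bounds on derivatives of polynomials, Sobolev spaces or matrix concentration.
\item For squared exponential kernels, the same proof allows $\varepsilon=0$, gains a further factor $\log t$ in the exponent when $d\ge2$, and applies even if the exploration density vanishes on part of the search space.
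\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:related} describes the existing proof and the origin of the ideas used here. Section \ref{sec:main} states the three steps of our argument and the regret bounds that follow. Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Statement}
The goal is to maximize a function $f$ on a cube $\X\subset\R^d$ from exact evaluations, where $f$ belongs to the RKHS $\Hk$ of a kernel $k$ on $\X$. Moving and dilating the cube only changes the lengthscale of the kernel, so we take $\X=[0,1]^d$. Subcubes $Q\subseteq\X$ are closed and parallel to the axes. We write $\|g\|_Q=\max_Q|g|$, and $|\cdot|$ for the Euclidean norm.

\subsection{Gaussian Processes and Bayesian Optimization}
Let $X_t$ be the set of all points queried in the first $t$ iterations, including a finite initial design $X_0$. The posterior mean $\mu_t$ is the orthogonal projection of $f$ onto the span of $\{k(\cdot,z):z\in X_t\}$ in $\Hk$. The posterior standard deviation $\sigma_t(x)$ is the distance from $k(\cdot,x)$ to this span. Writing the projections in coordinates gives the usual matrix formulas.

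Let $g_x$ be $k(\cdot,x)$ minus its projection onto the span. Then $g_x$ is a finite linear combination of kernel translates, and the reproducing property gives
\begin{equation}\label{eq:gx}
g_x=0\ \text{on } X_t,\qquad g_x(x)=\|g_x\|_{\Hk}^2=\sigma_t(x)^2,
\end{equation}
as well as
\begin{equation}\label{eq:conf}
|f(x)-\mu_t(x)|=|\langle f,g_x\rangle_{\Hk}|\le\|f\|_{\Hk}\,\sigma_t(x).
\end{equation}

Let $\tilde x_1,\tilde x_2,\ldots$ be independent samples from a distribution $P$ on $\X$. Given weights $\beta_t\ge0$, the algorithms of \cite{KS} take
\begin{equation}\label{eq:alg}
x_t\in\argmax_{x\in\X}\bigl\{\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\bigr\},\qquad X_t=X_{t-1}\cup\{x_t,\tilde x_t\},
\end{equation}
with ties broken by any measurable rule. EXPLOIT+ is the case $\beta_t=0$. The bound \eqref{eq:KS} for GP-UCB+ refers to the case $\beta_t=\|f\|_{\Hk}^2$.

\subsection{Performance Metric}
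We bound the expectation of the instantaneous regret $r_t=\max_\X f-f(x_t)$. The simple regret $\min_{s\le t}r_s$ is at most $r_t$, so it obeys the same bounds.

\subsection{Choice of Kernel}
Both kernels have the form
\begin{equation}\label{eq:spectral}
k(x,y)=\int_{\R^d}e^{\ii\omega\cdot(x-y)}\,d\rho(\omega)
\end{equation}
for a probability measure $\rho$; see \cite[Section 4.2.1]{RW}. For the Mat\'ern kernel with smoothness $\nu>0$ and lengthscale $\ell$, the density of $\rho$ is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$. For the squared exponential kernel $\exp(-|x-y|^2/(2\ell^2))$, we have $\rho=\mathcal N(0,\ell^{-2}I)$. In both cases $k(x,x)=1$, and hence $\sigma_t\le1$.

\section{Related Work}\label{sec:related}

\subsection{Existing Regret Bounds: The Fill-Distance Argument}
Bull \cite{Bull} used random queries to obtain nearly optimal simple regret for expected improvement with Mat\'ern kernels. His analysis and that of \cite{KS} rely on the fill-distance $h$, the largest distance from a point of $\X$ to the design. So does the recent study of noisy observations in \cite{KHL}.

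The proof in \cite{KS}, which is the only proof of \eqref{eq:KS} that we know of, first bounds $r_t$ by a multiple of $\|\sigma_{t-1}\|_\X$, as in \cite{Srinivas,Lyu}. We keep this short step. It then quotes three results:
\begin{enumerate}
\item The bound $\|\sigma_t\|_\X=\mathcal O(h^\nu)$ for Mat\'ern kernels \cite{WS}. Its proof constructs bounded weights on nearby design points that reproduce polynomials of a fixed degree.
\item The bound $\|\sigma_t\|_\X\le e^{-c/h}$ for squared exponential kernels and small $h$ \cite[Theorem 11.22]{Wendland}. Here the degree must grow like $1/h$, up to the boundary of the cube. This requires a separate polynomial inequality, due to Madych and Nelson \cite{MN}, for arbitrary sets that meet every cell of a fine grid.
\item Bounds on the expectation of functions of $h$ under random sampling \cite[Proposition 4]{Helin}; see also \cite{Oates}.
\end{enumerate}
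We neither use nor reprove these three results. The geometric work in the first two is replaced by Propositions \ref{prop:one} and \ref{prop:all}, which treat fixed and growing degrees at once and need no special care at the boundary.

\subsection{Existing Regret Bounds: Spectral Arguments}
Salgia, Vakili and Zhao \cite{Salgia} bound the posterior variance at random designs by operator concentration. Their rates are polynomial, and they assume uniformly bounded eigenfunctions. Iwazaki \cite{Iwazaki} derives noise-free bounds for GP-UCB from estimates of the information gain. These concern simple and cumulative regret, and the exponent for squared exponential kernels is $1/(d+1)$. Neither result implies \eqref{eq:KS}.

\subsection{Polynomial Inequalities and Random Constraints}
Each of our three steps has a precedent. Proposition \ref{prop:one} is a weak form of the Remez inequality of Brudnyi and Ganzburg \cite{BG}; this form follows from the familiar device of integrating the logarithm of each linear factor. The union bound in Proposition \ref{prop:all} is the one used in sample compression \cite{FW} and in the scenario approach to convex programming \cite{CC}. Proposition \ref{prop:taylor} is the standard passage from polynomials to kernels by Taylor expansion \cite{WS,MN}, phrased with the norming sets of \cite{JSW}.

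The closest work in method is by de Dios Pont, Greilhuber, Liehr and Taylor \cite[Proposition 2.1]{DGLT}, on phase retrieval. They show that random points control polynomials up to a factor exponential in the degree, and they absorb this factor in a truncation error. Their proof combines the multivariate Remez inequality, Warren's bound on sign patterns and the Vapnik--Chervonenkis inequality. Our constraints are linear, so counting vertices suffices. The contribution of the present paper is to show that these elementary steps, applied on cubes of a suitable size, prove all of \eqref{eq:KS}.

\section{Random Exploration without the Fill-Distance}\label{sec:main}

\subsection{What Must the Random Points Achieve?}
By \eqref{eq:gx}, we need to show that a smooth function vanishing at the samples is small. On a cube, such a function is close to a polynomial, which is then small at the samples. It is therefore enough that polynomials which are small at the samples be small on the whole cube.

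For an integer $m\ge1$, let $\Pi_m$ be the space of real polynomials on $\R^d$ of degree less than $m$ in each variable. Its dimension is $D=m^d$. We call $\tilde x_1,\ldots,\tilde x_n$ \emph{$(m,\Lambda)$-norming} for a cube $Q\subseteq\X$ if, for every $p\in\Pi_m$,
\[
|p(\tilde x_j)|\le1\ \text{ for all $j\le n$ with }\tilde x_j\in Q
\qquad\Longrightarrow\qquad \|p\|_Q\le\Lambda .
\]
We can afford a factor $\Lambda$ that is exponential in $m$. For Mat\'ern kernels $m$ stays fixed, and for squared exponential kernels the approximation error decays faster than exponentially in $m$.

\subsection{Variance Bounds via Vertex Counting}
The first step says that a single polynomial is seldom much smaller than its maximum.

\begin{proposition}\label{prop:one}
For every cube $Q$, every $p\in\Pi_m$ and every $\lambda>0$,
\[
\vol\bigl\{x\in Q:\ |p(x)|<e^{-\lambda m}\|p\|_Q\bigr\}\le\frac{2d}{\lambda}\vol(Q).
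\]
\end{proposition}

The second step passes from a single polynomial to all polynomials at once.

\begin{proposition}\label{prop:all}
Let $Q\subseteq\X$ be a cube, $\Lambda>0$, $0<q\le1$ and $n\ge D$. Suppose that
\begin{equation}\label{eq:detect}
P\{x\in Q:\ |p(x)|>1\}\ge q\qquad\text{for every $p\in\Pi_m$ with }\|p\|_Q>\Lambda.
\end{equation}
Then $\tilde x_1,\ldots,\tilde x_n$ fail to be $(m,\Lambda)$-norming for $Q$ with probability at most $(30n/D)^De^{-qn}$.
\end{proposition}

The third step is deterministic. It holds whatever other points $X_n$ contains, so the adaptive choice of the iterates plays no role.

\begin{proposition}\label{prop:taylor}
If $\tilde x_1,\ldots,\tilde x_n$ are $(m,\Lambda)$-norming for a cube $Q\subseteq\X$ of diameter $r$, then
\[
\|\sigma_n\|_Q\le(1+\Lambda)\,\eta_m(r),\qquad\text{where}\quad
\eta_m(r)^2=\int_{\R^d}\min\Bigl\{1,\frac{(r|\omega|)^m}{m!}\Bigr\}^2\,d\rho(\omega).
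\]
\end{proposition}

\subsection{Regret Bounds}
We apply the propositions with a fixed degree on many small cubes for Mat\'ern kernels, and with a growing degree on $\X$ itself for squared exponential kernels.

\begin{theorem}\label{thm:main}
Let $f\in\Hk$, and run \eqref{eq:alg} with $\|f\|_{\Hk}\le B$ and $0\le\beta_t\le B^2$. There are constants $C,c>0$, depending only on $d$, $k$ and $P$, such that the following hold for all $t\ge2$.
\begin{enumerate}
\item[(a)] If $k$ is a Mat\'ern kernel with smoothness $\nu>0$ and $P$ has a Lebesgue density bounded below on $\X$ by some $\kappa>0$, then
\[
\E[r_t]\le CB\Bigl(\frac{\log t}{t}\Bigr)^{\nu/d}.
\]
\item[(b)] If $k$ is a squared exponential kernel and $P$ has a Lebesgue density, then
\[
\E[r_t]\le CB\Bigl(\exp\bigl(-c\,t^{1/d}\log t\bigr)+e^{-t/4}\Bigr).
\]
\end{enumerate}
In particular, taking $B=\|f\|_{\Hk}$ gives \eqref{eq:KS} for GP-UCB+ and EXPLOIT+.
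\end{theorem}

\begin{remark}\label{rem:density}
The density of $P$ is called strictly positive in \cite{KS}. This is to be read as bounded away from zero, which is the hypothesis of the result \cite[Proposition 4]{Helin} invoked there and is automatic for a continuous positive density. Pointwise positivity alone would make the Mat\'ern bound in \eqref{eq:KS} false.

To see this, take $d=1$, $k(x,y)=e^{-|x-y|}$ (so $\nu=1/2$), $f=k(\cdot,0)$ and $X_0=\{1\}$. Let $P$ have density $3x^2$, redefined to be $1$ at $x=0$. If $a=\min X_{t-1}$, then $e^{-a}k(\cdot,a)$ agrees with $f$ on $[a,1]$, so it equals $\mu_{t-1}$. Hence EXPLOIT+ selects $x_t=a=\min\{1,\tilde x_1,\ldots,\tilde x_{t-1}\}$, and $r_t=1-e^{-a}\ge a/2$. Since $a\ge t^{-1/3}$ with probability $(1-1/t)^{t-1}\ge1/e$, we get $\E[r_t]\ge t^{-1/3}/(2e)$.
\end{remark}

\begin{remark}
The logarithmic form of the rate in (a) can also be obtained from the fill-distance argument, and we do not claim it as new. Part (b) goes beyond that argument, since it covers distributions for which the fill-distance of the samples does not tend to zero.
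\end{remark}

\section{Conclusion}\label{sec:conclusion}
This paper has derived the regret bounds for GP-UCB+ and EXPLOIT+ by factoring univariate polynomials, counting the vertices of a polytope, and applying Taylor's formula to the exponential function. Using the independence of the exploration points directly makes error estimates for general scattered data unnecessary. The kernel enters only through the integral $\eta_m(r)$, so the three propositions apply without change to any real kernel of the form \eqref{eq:spectral}.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:one}]
We may assume that $Q=[0,1]^d$ and $p\ne0$. Write $\log^+=\max\{\log,0\}$. For $s\in[0,1]$ and $z\in\mathbb C$,
\[
\int_0^1\log^+\Bigl|\frac{s-z}{u-z}\Bigr|\,du
\le\int_0^1\log\Bigl(1+\frac1{|u-z|}\Bigr)du
\le2\int_0^{1/2}\log\Bigl(1+\frac1v\Bigr)dv=\log\frac{27}{4}<2,
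\]
where the second inequality holds because $\{u\in[0,1]:|u-z|\le v\}$ has length at most $2v$. Splitting a nonzero univariate polynomial $w$ of degree less than $m$ into linear factors therefore gives
\begin{equation}\label{eq:onedim}
\int_0^1\log^+|w(s)/w(u)|\,du\le2m.
\end{equation}
Choose $x\in Q$ with $|p(x)|=\|p\|_Q$, let $U$ be uniform on $Q$, and set $Y_j=(U_1,\ldots,U_j,x_{j+1},\ldots,x_d)$. Each $p(Y_j)$ is a nonzero polynomial in $U$, so it is nonzero almost surely. Applying \eqref{eq:onedim} in the $j$-th variable, conditionally on $U_1,\ldots,U_{j-1}$, we obtain
\[
\E\log^+\Bigl|\frac{p(x)}{p(U)}\Bigr|\le\sum_{j=1}^d\E\log^+\Bigl|\frac{p(Y_{j-1})}{p(Y_j)}\Bigr|\le2dm.
\]
By Markov's inequality, $\log^+|p(x)/p(U)|$ exceeds $\lambda m$ with probability at most $2d/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Call $p\in\Pi_m$ \emph{large} if $\|p\|_Q>\Lambda$. For $L\in\mathbb N$, let $K_L\subset\Pi_m$ be the compact polytope defined by the $2n+2D\le4n$ linear inequalities
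\[
\pm\mathbf 1_Q(\tilde x_j)\,p(\tilde x_j)\le1\quad(1\le j\le n),\qquad \pm p_\alpha\le L\quad\text{for each coefficient $p_\alpha$ of $p$}.
\]
If $K_L$ contains a large polynomial, then it has a large vertex, because $\|\cdot\|_Q$ is convex. Every vertex is the unique solution of a system obtained by turning $D$ of the inequalities into equations.

Fix one of the at most $\binom{4n}{D}$ choices of $D$ inequalities, and condition on the at most $D$ samples that occur in them. This determines whether the system has a unique solution $p$, and it determines $p$. If $p$ is large, then by \eqref{eq:detect} each remaining sample independently excludes $p$ from $K_L$ with probability at least $q$. By the union bound, $K_L$ contains a large polynomial with probability at most
\[
\binom{4n}{D}(1-q)^{n-D}\le\Bigl(\frac{4en}{D}\Bigr)^De^{D-qn}\le\Bigl(\frac{30n}{D}\Bigr)^De^{-qn}.
\]
As $L\to\infty$, these events increase to the event that the samples are not $(m,\Lambda)$-norming for $Q$.
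\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
Fix $x\in Q$ with $\sigma:=\sigma_n(x)>0$, and put $\eta=\eta_m(r)$. Write the function in \eqref{eq:gx}, for $t=n$, as $g_x=\sum_lc_lk(\cdot,z_l)$. Set $\phi(\omega)=\sum_lc_le^{\ii\omega\cdot(x-z_l)}$. By \eqref{eq:spectral},
\[
g_x(y)=\int e^{\ii\omega\cdot(y-x)}\phi(\omega)\,d\rho(\omega),\qquad \int|\phi|^2\,d\rho=\|g_x\|_{\Hk}^2=\sigma^2 .
\]
Dropping the high frequencies and expanding the rest defines a polynomial $p\in\Pi_m$:
\[
p(y)=\operatorname{Re}\int_{(r|\omega|)^m\le m!}\ \sum_{j<m}\frac{(\ii\omega\cdot(y-x))^j}{j!}\,\phi(\omega)\,d\rho(\omega).
\]
Since $|e^{\ii s}-\sum_{j<m}(\ii s)^j/j!|\le|s|^m/m!$ for real $s$, the Cauchy--Schwarz inequality gives $\|g_x-p\|_Q\le\eta\sigma$. The function $g_x$ vanishes at $\tilde x_1,\ldots,\tilde x_n$, so $|p|\le\eta\sigma$ at the samples in $Q$. The norming property then gives $\|p\|_Q\le\Lambda\eta\sigma$. Hence $\sigma^2=g_x(x)\le(1+\Lambda)\eta\sigma$.
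\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $n=t-1$ and $b=\beta_t^{1/2}\le B$, and let $x^*$ maximize $f$. Using \eqref{eq:conf}, then \eqref{eq:alg}, and then \eqref{eq:conf} again,
\begin{align*}
f(x^*)\le\mu_n(x^*)+B\sigma_n(x^*)
&\le\mu_n(x_t)+b\,\sigma_n(x_t)+(B-b)\sigma_n(x^*)\\
&\le f(x_t)+(B+b)\sigma_n(x_t)+(B-b)\sigma_n(x^*).
\end{align*}
Thus $r_t\le2B\|\sigma_n\|_\X$, and it remains to bound $\E\|\sigma_n\|_\X$. We use $\sigma_n\le1$ whenever the norming property fails. The same bound lets us assume that $n$ is large. Below, $C$ depends only on $d$, $k$ and $P$, and may change from line to line.

\medskip\noindent
(a) Fix $m=\lfloor\nu\rfloor+1$ and divide $\X$ into $N^d$ cubes of side $1/N$. By Proposition \ref{prop:one} with $\lambda=4d$, each cube satisfies \eqref{eq:detect} with $\Lambda=e^{4dm}$ and $q=\kappa/(2N^d)$. The density of $\rho$ is at most $C|\omega|^{-2\nu-d}$, so the substitution $u=r\omega$ gives
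\[
\eta_m(r)^2\le Cr^{2\nu}\int_{\R^d}\min\{1,|u|^{2m}\}\,|u|^{-2\nu-d}\,du.
\]
The integral is finite because $0<\nu<m$. Propositions \ref{prop:all} and \ref{prop:taylor}, with a union bound over the cubes, yield
\[
\E\|\sigma_n\|_\X\le CN^{-\nu}+N^d(30n)^D\exp\Bigl(-\frac{\kappa n}{2N^d}\Bigr).
\]
Take $N=\lfloor(n/(A\log n))^{1/d}\rfloor$ with $A=2(D+1+\nu/d)/\kappa$. The first term is at most $C(\log n/n)^{\nu/d}$. The second is at most $n(30n)^Dn^{-\kappa A/2}=30^Dn^{-\nu/d}$.

\medskip\noindent
(b) Since $P$ has a density, we can fix $\lambda$ so large that every set of volume at most $2d/\lambda$ has $P$-measure at most $1/2$. By Proposition \ref{prop:one}, the cube $Q=\X$ satisfies \eqref{eq:detect} for every $m$, with $\Lambda=e^{\lambda m}$ and $q=1/2$. Take $m=\lfloor(n/30)^{1/d}\rfloor$, so that $D\le n/30$. As $(30n/D)^D$ increases with $D$ in this range, the failure probability in Proposition \ref{prop:all} is at most $900^{n/30}e^{-n/2}\le e^{-n/4}$. The Gaussian moments satisfy
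\[
\int|\omega|^{2m}\,d\rho(\omega)=\ell^{-2m}\,d(d+2)\cdots(d+2m-2)\le(2d/\ell^2)^m\,m!,
\]
so $\eta_m(\sqrt d)\le C^m/\sqrt{m!}$. Proposition \ref{prop:taylor} and the inequality $m!\ge(m/e)^m$ now give, for some $c>0$ and all large $n$,
\[
\E\|\sigma_n\|_\X\le\frac{(1+e^{\lambda m})\,C^m}{\sqrt{m!}}+e^{-n/4}\le\exp\bigl(-c\,n^{1/d}\log n\bigr)+e^{-n/4}.
\]
In both parts, replacing $n$ by $t=n+1$ only changes the constants.
\end{proof}

\end{document}
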